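\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,bm}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tpsi}{\tilde{\bm{\psi}}}
\newcommand{\tPsi}{\tilde{\bm{\Psi}}}
\newcommand{\thp}{\vartheta_{+}}
\newcommand{\Pm}{P_{e,\max}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}
\sloppy

\title{An Umbrella Bound without Pairwise Reversibility, via Non-Negative Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dalai's umbrella bound on the reliability function states that $E(R)\le 2\rho\vartheta(\rho)$ for $R>\vartheta(\rho)$, the coefficient 2 being removable for pairwise reversible channels. We prove that every discrete memoryless channel satisfies $E(R)\le\rho\thp(\rho)$ for $R>\thp(\rho)$ and $\rho\ge1$, where $\thp(\rho)$ is defined like $\vartheta(\rho)$ but with non-negative scalar products. The two functions agree for non-negative definite channels, channels with at most three inputs and typewriter channels, so that in these cases the bound is halved. The method also applies to bounds of the Elias and linear programming types built on non-negative kernels. For the five-input typewriter channel with crossover probability $0.01$, it lowers the upper bound just above the zero-error capacity from about $3.67$ to about $1.84$ bits.
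\end{abstract}

\section{Introduction}

When a discrete memoryless channel (DMC) is used at a rate $R$ between its zero-error capacity $C_0$ \cite{shannon} and its capacity, the error probability of the best codes decays exponentially in the block-length. The exponent $E(R)$ is known above the critical rate \cite{gallager,sgb}. Much less is known near a positive $C_0$. The sphere-packing bound can be infinite on a whole interval of rates at which, by Lov\'asz's bound \cite{lovasz}, errors are unavoidable. Dalai \cite{umbrella} reached this interval with a function $\vartheta(\rho)$, $\rho\ge1$, that joins the cut-off rate to the Lov\'asz bound $\vartheta$. He proved
\begin{equation}
E(R)\le 2\rho\,\vartheta(\rho),\qquad R>\vartheta(\rho),
\label{eq:old}
\end{equation}
and the same without the coefficient 2 for pairwise reversible channels.

The coefficient is there because two codewords at Bhattacharyya distance $d$ can sometimes be told apart with error probability about $e^{-2d}$. Later work sharpened the bounds on the distance \cite{elias-dalai,pentagon,typewriter}, but a loss in passing from distance to error probability remained. The known remedy goes back to Berlekamp \cite{sgb} and has been carried to positive rates in \cite{bondaschi,somekh}. It needs large sets of mutually confusable codewords, which a code of rate close to $\vartheta$ may not contain.

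In this paper we remove the loss by a Fourier argument that needs no such sets. The channel is arbitrary, but the auxiliary vectors must have non-negative scalar products. This gives \eqref{eq:old} with coefficient 1 and with a function $\thp(\rho)\ge\vartheta(\rho)$ in place of $\vartheta(\rho)$. The two functions coincide in all the examples of \cite{umbrella}. Where they differ, we do not settle whether \eqref{eq:old} itself holds with coefficient 1. We then extend the argument to the stronger Elias and linear programming methods.

\section{Basic notions}

\subsection{Codes and reliability}

Let $W(y|x)$ be a DMC with finite alphabets $\mathcal X$ and $\mathcal Y$, and let $W^{(n)}$ be its $n$-fold product. Logarithms are natural. A code consists of codewords $\bm x_1,\dots,\bm x_M\in\mathcal X^n$, $M\ge2$, and a decoder, and its rate is $(\log M)/n$. We write $P_{e|m}$ for the error probability given message $m$, $\Pm=\max_mP_{e|m}$, and $d_H(m,m')$ for the Hamming distance between two codewords. If $\Pm^{(n)}(R)$ is the least $\Pm$ at length $n$ and rate at least $R$, then
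\[
E(R)=\limsup_{n\to\infty}-\frac1n\log \Pm^{(n)}(R).
\]
Let $E(R,P)$ be the supremum of the exponents attained by sequences of constant composition codes of rate at least $R$ whose lengths tend to infinity and whose compositions tend to $P$. There are polynomially many compositions, so $E(R)\le\sup_PE(R',P)$ for every $R'<R$.

We write $A\succeq A'$ if $A-A'$ is positive semidefinite, $J$ for an all-one matrix, and $\Sigma(A)$ for the sum of the entries of $A$. A real symmetric matrix is \emph{doubly non-negative} if it is positive semidefinite and has non-negative entries.

\subsection{Scalar products and binary tests}

Define the Bhattacharyya coefficient
\[
B(x,x')=\sum_y\sqrt{W(y|x)W(y|x')}.
\]
The inputs $x,x'$ are \emph{confusable} if $B(x,x')>0$. For two messages put $B_{mm'}=\prod_iB(x_{m,i},x_{m',i})$ and
\[
\Lambda_{mm'}=\sum_{\bm y}\min\{W^{(n)}(\bm y|\bm x_m),W^{(n)}(\bm y|\bm x_{m'})\}.
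\]
The first quantity is the scalar product studied in \cite{umbrella}. The second governs the error probability. Indeed, if $m\ne m'$, each output is an error for at least one of the two messages, so
\begin{equation}
P_{e|m}+P_{e|m'}\ge\Lambda_{mm'}.
\label{eq:pair}
\end{equation}

For confusable $x,x'$, draw $Y$ from the distribution $\sqrt{W(y|x)W(y|x')}/B(x,x')$ and let
\[
L(x,x')=\log\frac{W(Y|x)}{W(Y|x')}.
\]
For non-confusable inputs let $L(x,x')=0$. Then $L(x,x)=0$, and $L(x',x)$ has the law of $-L(x,x')$. Let $L_{mm'}$ be the sum over $i$ of independent copies of $L(x_{m,i},x_{m',i})$. Since $\min\{u,v\}=\sqrt{uv}\,e^{-|\log(u/v)|/2}$ for $u,v>0$, we have
\begin{equation}
\Lambda_{mm'}=B_{mm'}\,r_{mm'},\quad r_{mm'}=\Ex\, e^{-|L_{mm'}|/2}\le1.
\label{eq:ratio}
\end{equation}
For a given pair, $r_{mm'}$ can be exponentially small. This is the source of the coefficient 2 in \eqref{eq:old}.

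Throughout, $\lambda>0$ is a constant and $\ell$ a function of $n$ with
\begin{equation}
\lambda\ge\max_x\sum_{x'}\Ex|L(x,x')|,\qquad \ell=\sqrt{2\pi\lambda n}.
\label{eq:ell}
\end{equation}

\section{An umbrella bound with coefficient one}
\label{sec:main}

Following \cite{umbrella}, a \emph{representation of degree} $\rho\ge1$ is a family of unit vectors $\{\tpsi_x\}$ with $|\tpsi_x^\dagger\tpsi_{x'}|\le B(x,x')^{1/\rho}$. Its \emph{value} is
\[
\min_{\|\bm f\|=1}\max_x\log\frac1{|\tpsi_x^\dagger\bm f|^2},
\]
a minimizing $\bm f$ is a \emph{handle}, and $\vartheta(\rho)$ is the least value of a representation of degree $\rho$.

Call a representation \emph{non-negative} if $\tpsi_x^\dagger\tpsi_{x'}\ge0$ for all $x,x'$. An orthonormal family is an example. Let $\thp(\rho)$ be the least value of a non-negative representation of degree $\rho$. Define $\thp$ in the same way, with the degree constraint replaced by orthogonality of non-confusable inputs. This last number is the logarithm of Szegedy's variant of the Lov\'asz function \cite{szegedy}.

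\begin{theorem}
\label{th:main}
For every DMC, every code of length $n$ with $M$ codewords and every $\rho\ge1$,
\begin{equation}
\frac1M\sum_m\sum_{m'\ne m}\Lambda_{mm'}\ge
\frac{\bigl(Me^{-n\thp(\rho)-\ell}-1\bigr)_+^{\rho}}{(M-1)^{\rho-1}},
\label{eq:main}
\end{equation}
where $(t)_+=\max\{t,0\}$ and $\ell=O(\sqrt n)$ is given by \eqref{eq:ell}.
\end{theorem}

\begin{corollary}
\label{cor:main}
For every DMC and every $\rho\ge1$,
\begin{equation}
E(R)\le\rho\,\thp(\rho),\qquad R>\thp(\rho).
\label{eq:new}
\end{equation}
\end{corollary}

Theorem 1 of \cite{umbrella} has $\max_m\sum_{m'\ne m}B_{mm'}$ on the left, and $\vartheta(\rho)$ with no $\ell$ on the right. Thus \eqref{eq:main} replaces the Bhattacharyya coefficients by the smaller quantities that appear in \eqref{eq:pair}. The proof rests on the following lemma.

\begin{lemma}
\label{lem}
Let $g(s)=\Ex\cos(Us)$ for a random variable $U$ with $|U|\le\pi$. Put $\eta=\ell/(2n)$ and
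\[
w_{mm'}=(1+\eta)^{n-d_H(m,m')}\le e^{\ell/2}.
\]
Every real symmetric $M\times M$ matrix $A\succeq0$ satisfies
\begin{equation}
\sum_{m,m'}A_{mm'}\,w_{mm'}\,\Ex\, g(L_{mm'}/\ell)\ge\Sigma(A).
\label{eq:fourier}
\end{equation}
Consequently, every doubly non-negative $Q$ satisfies
\begin{equation}
\sum_{m,m'}Q_{mm'}\,r_{mm'}\ge e^{-\ell}\,\Sigma(Q).
\label{eq:key}
\end{equation}
Both statements remain true if different positions use different channels, provided \eqref{eq:ell} holds for each of them.
\end{lemma}

\begin{IEEEproof}
For $|\omega|\le\pi/\ell$, consider the Hermitian matrix $\Phi_\omega(x,x')=\Ex\, e^{\mathrm i\omega L(x,x')}$, which has unit diagonal. Since $|e^{\mathrm it}-1|\le|t|$, the absolute row sums of $\Phi_\omega-J$ are at most $\pi\lambda/\ell=\eta$. Its eigenvalues are therefore at least $-\eta$, that is,
\[
\Phi_\omega+\eta\,\mathrm{Id}\succeq J\succeq0.
\]
Kronecker products preserve this order between positive semidefinite matrices. Take the product over the $n$ positions and select the rows and columns of the codewords. We obtain a matrix $C_\omega\succeq J$ with entries $w_{mm'}\Ex\, e^{\mathrm i\omega L_{mm'}}$. Hence $\tr(AC_\omega)\ge\tr(AJ)$, whose real part reads
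\[
\sum_{m,m'}A_{mm'}\,w_{mm'}\,\Ex\cos(\omega L_{mm'})\ge\Sigma(A).
\]
Setting $\omega=U/\ell$ and averaging over $U$ proves \eqref{eq:fourier}.

Now choose
\begin{equation}
g_1(s)=\frac12\int_0^\pi\sin u\,\cos(us)\,du=\frac{\cos^2(\pi s/2)}{1-s^2}.
\label{eq:g1}
\end{equation}
We have $g_1\le1$ everywhere and $g_1(s)\le0$ for $|s|\ge1$. So $g_1(t/\ell)\le e^{\ell/2}e^{-|t|/2}$ for every real $t$, and
\[
w_{mm'}\,\Ex\, g_1(L_{mm'}/\ell)\le e^{\ell}\,r_{mm'}.
\]
As the entries of $Q$ are non-negative, \eqref{eq:fourier} with $A=Q$ gives \eqref{eq:key}. The factors of the Kronecker product were never required to be equal, which proves the last statement.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:main} and Corollary \ref{cor:main}]
Take an optimal non-negative representation with handle $\bm f$, and let $\theta=\thp(\rho)$. Put $\tPsi_m=\bigotimes_i\tpsi_{x_{m,i}}$, $\bm F=\bm f^{\otimes n}$ and $Q_{mm'}=\tPsi_m^\dagger\tPsi_{m'}$. Then $Q$ is doubly non-negative, and
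\begin{equation}
Q_{mm'}\le B_{mm'}^{1/\rho},\qquad |\bm F^\dagger\tPsi_m|^2\ge e^{-n\theta}.
\label{eq:hyp}
\end{equation}
Choose $\zeta_m$ of modulus one with $\zeta_m\bm F^\dagger\tPsi_m\ge0$. By non-negativity of $Q$ and the Cauchy--Schwarz inequality,
\begin{equation}
\Sigma(Q)\ge\Bigl\|\sum_m\zeta_m\tPsi_m\Bigr\|^2\ge M^2e^{-n\theta}.
\label{eq:sum}
\end{equation}
Since $r_{mm'}\le1$ and $\rho\ge1$, equations \eqref{eq:ratio} and \eqref{eq:hyp} give $Q_{mm'}r_{mm'}\le\Lambda_{mm'}^{1/\rho}$. The diagonal terms equal 1. So \eqref{eq:key} yields
\begin{equation}
\sum_m\sum_{m'\ne m}\Lambda_{mm'}^{1/\rho}\ge M^2e^{-n\theta-\ell}-M.
\label{eq:core}
\end{equation}
Jensen's inequality over the $M(M-1)$ ordered pairs turns this into
\[
\frac{\sum_m\sum_{m'\ne m}\Lambda_{mm'}}{M(M-1)}\ge
\left(\frac{Me^{-n\theta-\ell}-1}{M-1}\right)_+^{\rho},
\]
which is \eqref{eq:main}. Some pair is at least as large as the average, so for $M\ge e^{nR}$ inequality \eqref{eq:pair} gives
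\[
\Pm\ge\tfrac12\bigl(e^{-n\theta-\ell}-e^{-nR}\bigr)_+^\rho .
\]
If $R>\theta$, the right side is $e^{-n\rho\theta-O(\sqrt n)}$, and \eqref{eq:new} follows.
\end{IEEEproof}

It remains to see what the restriction to non-negative representations costs.

\begin{proposition}
\label{prop}
For every DMC and $\rho\ge1$, we have $\vartheta(\rho)\le\thp(\rho)\le2\vartheta(2\rho)$. Moreover, $\thp(\rho)=\vartheta(\rho)$ in each of the following cases:
\begin{enumerate}
\item[(a)] the matrix $[B(x,x')^{1/\rho}]$ is positive semidefinite;
\item[(b)] $|\mathcal X|\le3$;
\item[(c)] the permutations of $\mathcal X$ preserving $B$ act transitively on the unordered pairs of distinct confusable inputs.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
The first inequality is immediate. For the second, take a representation of degree $2\rho$ and tensor each vector, and the handle, with its complex conjugate. Every scalar product is replaced by its squared modulus.

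Now take a representation attaining $\vartheta(\rho)$, with phases chosen so that $\bm f^\dagger\tpsi_x\ge e^{-\vartheta(\rho)/2}$. The real part $G$ of its Gram matrix is positive semidefinite with unit diagonal, satisfies $|G_{xx'}|\le B(x,x')^{1/\rho}$, and satisfies
\begin{equation}
\sum_{x,x'}P(x)P(x')G_{xx'}\ge e^{-\vartheta(\rho)}
\label{eq:quad}
\end{equation}
for every distribution $P$. Conversely, any real matrix with these properties is the Gram matrix of real vectors forming a representation of value at most $\vartheta(\rho)$. Indeed, the point $\bm p$ of least norm in their convex hull has $\|\bm p\|^2\ge e^{-\vartheta(\rho)}$ by \eqref{eq:quad}. Its scalar product with each vector is at least $\|\bm p\|^2$, so we may use $\bm f=\bm p/\|\bm p\|$.

It suffices to make $G$ non-negative while keeping these properties, and \eqref{eq:quad} survives any increase of the entries. In case (a), replace $G$ by $[B(x,x')^{1/\rho}]$. In case (b), take absolute values of the entries, which decreases no principal minor. In case (c), average $G$ over the permutations. The result has a common entry $\kappa$ on all pairs of distinct confusable inputs, and if $\kappa<0$ we replace it by the identity matrix.
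\end{IEEEproof}

Case (a) holds for all $\rho$ for Jelinek's non-negative definite channels \cite{jelinek}, and case (c) covers typewriter channels with any crossover probability. In all three cases, Corollary \ref{cor:main} halves \eqref{eq:old}. For an arbitrary DMC, the corollary at degree $\rho/2$ gives
\begin{equation}
E(R)\le\rho\,\vartheta(\rho),\qquad R>2\vartheta(\rho),\quad\rho\ge2.
\label{eq:signed}
\end{equation}

\section{Bounds of the Elias and Delsarte types}

\subsection{Conditioning on an auxiliary sequence}

Write the channel as a mixture
\[
W(y|x)=\sum_{z\in\mathcal Z}T(z|x)W_z(y|x),
\]
where $\mathcal Z$ is finite, $T$ is a stochastic matrix and each $W_z$ is a channel. Let $V(z|x)$ be a stochastic matrix that vanishes wherever $T$ does. For each $z$, take a non-negative representation $\{\tpsi_{z,x}\}$ of degree $\rho\ge1$ of $W_z$, and a unit vector $\bm f_z$ with $\tpsi_{z,x}^\dagger\bm f_z\ne0$ whenever $V(z|x)>0$. For a distribution $P$ set
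\[
\theta=\sum_{x,z}P(x)V(z|x)\log\frac1{|\tpsi_{z,x}^\dagger\bm f_z|^2},
\]
omitting terms with $V(z|x)=0$. Entropies, mutual information and conditional divergence are written as in \cite{ck}.

\begin{theorem}
\label{th:elias}
For every DMC and every choice as above,
\[
E(R,P)\le D(V\|T|P)+\rho\,\theta,\qquad R>I(P,V)+\theta.
\]
\end{theorem}

\begin{IEEEproof}
Choose $\lambda$ so that \eqref{eq:ell} holds for every $W_z$. Consider codes of rate at least $R$ and composition $P_n\to P$. By rounding, choose joint compositions $\Pi_n\to P\times V$ that have first marginal $P_n$ and vanish where $V$ does. Let $\theta_n\to\theta$ be the corresponding averages.

For $\bm z\in\mathcal Z^n$, let $\mathcal C_{\bm z}$ be the set of messages $m$ for which $(\bm x_m,\bm z)$ has composition $\Pi_n$. The usual counting of types \cite[Ch.~2]{ck} gives three facts:
\begin{itemize}
\item each message lies in $e^{nH(V|P)+o(n)}$ of the sets $\mathcal C_{\bm z}$;
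\item at most $e^{nH(PV)+o(n)}$ of the sets are non-empty;
\item for $m\in\mathcal C_{\bm z}$, the probability $T^{(n)}(\bm z|\bm x_m)$ has the common value $\beta=e^{-n[D(V\|T|P)+H(V|P)]+o(n)}$.
\end{itemize}

Fix $\bm z$, and let a superscript $\bm z$ refer to the channel that uses $W_{z_i}$ in position $i$. On $\mathcal C_{\bm z}$, the vectors $\bigotimes_i\tpsi_{z_i,x_{m,i}}$ and $\bigotimes_i\bm f_{z_i}$ satisfy \eqref{eq:hyp} for this channel, with $\theta_n$ in place of $\theta$. So \eqref{eq:core} applies to any $N=\lceil2e^{n\theta_n+\ell}\rceil$ messages of $\mathcal C_{\bm z}$, and its right side is then at least $N$. Two of these messages therefore have $\Lambda^{\bm z}_{mm'}\ge N^{-\rho}$. Remove such pairs from $\mathcal C_{\bm z}$, one at a time, until fewer than $N$ messages remain.

The sets $\mathcal C_{\bm z}$ have total size $Me^{nH(V|P)+o(n)}$. The remainders have total size at most $Ne^{nH(PV)+o(n)}$, which is negligible because $R>I(P,V)+\theta$. Hence $Me^{nH(V|P)+o(n)}$ pairs are removed in all. For the given decoder,
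\[
P_{e|m}=\sum_{\bm z}T^{(n)}(\bm z|\bm x_m)P^{\bm z}_{e|m}.
\]
Sum over $m$ and apply \eqref{eq:pair} to the removed pairs, which are disjoint for each $\bm z$. We find
\[
M\Pm\ge Me^{nH(V|P)+o(n)}\,\beta\,N^{-\rho},
\]
and the theorem follows.
\end{IEEEproof}

\subsection{Linear programming}

In Delsarte's method \cite{delsarte}, as used in \cite{mrrw}, one multiplies a non-negative kernel by a linear function of the distance and checks that the product is positive semidefinite. This shows that some pair of codewords is close. The next theorem shows that the same data bound the error probability.

\begin{theorem}
\label{th:lp}
Fix a DMC and a code. Let $Q\ne0$ be doubly non-negative. Let $[d_{mm'}]$ be real symmetric with zero diagonal and with $B_{mm'}\ge e^{-d_{mm'}}$ whenever $Q_{mm'}>0$. Suppose that, for some $d_0\ge0$, the matrix $[Q_{mm'}(d_0-d_{mm'})]$ is positive semidefinite and
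\begin{equation}
\Sigma(Q)\ge2\,(1+4d_0/\ell)\,e^{\ell/2}\tr Q.
\label{eq:large}
\end{equation}
Then $\Pm\ge(\ell/16)\,e^{-d_0-\ell}$.
\end{theorem}

For an explicit consequence, let $\Delta$ be the largest finite value of $-\log B(x,x')$. Let $q\ge2$ be a real number for which there are real unit vectors $\bm v_x$ with $\bm v_x^\dagger\bm v_{x'}=-1/(q-1)$ for all distinct confusable $x,x'$. When $|\mathcal X|\ge2$, a regular simplex shows that $q=|\mathcal X|$ is allowed. Put
\[
H_q(\gamma)=\gamma\log(q-1)-\gamma\log\gamma-(1-\gamma)\log(1-\gamma).
\]

\begin{corollary}
\label{cor:lp}
For every DMC, every such $q$ and every $0<\gamma<1-1/q$, if $R>\thp+H_q(\gamma)$ then
\begin{equation}
E(R)\le\frac{\Delta}{q}\Bigl(\sqrt{(q-1)(1-\gamma)}-\sqrt\gamma\Bigr)^2 .
\label{eq:lp}
\end{equation}
In particular, $E(R)\le(1-1/q)\Delta$ for all $R>\thp$.
\end{corollary}

\begin{IEEEproof}[Proof of Theorem \ref{th:lp} and Corollary \ref{cor:lp}]
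Let $U$ be the sum of two independent variables with density $\frac12\cos u$ on $[-\pi/2,\pi/2]$. Then
\[
g_2(s)=\Ex\cos(Us)=\left(\frac{\cos(\pi s/2)}{1-s^2}\right)^2,
\]
so $0\le g_2\le1$ and $g_1(s)=(1-s^2)g_2(s)$. Apply \eqref{eq:fourier} to $[Q_{mm'}(d_0-d_{mm'})]$ with $g_2$, where the right side is non-negative. Apply it also to $(\ell/4)Q$ with $g_1$. Adding the two inequalities,
\begin{equation}
\frac\ell4\Sigma(Q)\le\sum_{m,m'}Q_{mm'}w_{mm'}\,
\Ex\bigl[g_2(L_{mm'}/\ell)\,\xi_{mm'}\bigr],
\label{eq:two}
\end{equation}
where
\begin{align*}
\xi_{mm'}&=d_0-d_{mm'}+\frac\ell4-\frac{L_{mm'}^2}{4\ell}\\
&\le d_0-d_{mm'}+\frac\ell2-\frac{|L_{mm'}|}2 .
\end{align*}
The last step is $(|L_{mm'}|-\ell)^2\ge0$.

The diagonal of \eqref{eq:two} contributes at most $e^{\ell/2}(d_0+\ell/4)\tr Q$, which is at most $(\ell/8)\Sigma(Q)$ by \eqref{eq:large}. Off the diagonal we use $g_2\,\xi\le e^{\xi}$. When $Q_{mm'}>0$, it follows from \eqref{eq:ratio} that the expectation is at most $e^{d_0+\ell/2}\Lambda_{mm'}$. Therefore
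\[
\frac\ell8\Sigma(Q)\le e^{d_0+\ell}\,\Sigma(Q)\max_{m\ne m'}\Lambda_{mm'},
\]
and \eqref{eq:pair} proves the theorem.

We turn to the corollary. From here on, products of matrices are entrywise, so they preserve positive semidefiniteness, and constants stand for multiples of $J$. Let $K$ be the Gram matrix of the vectors $\tPsi_m$ for a representation attaining $\thp$. It is doubly non-negative with unit diagonal, it vanishes where $B_{mm'}=0$, and $\Sigma(K)\ge M^2e^{-n\thp}$ as in \eqref{eq:sum}.

Put $a=1/(q-1)\le1$, and let $S_i\succeq0$ have entries $\bm v_{x_{m,i}}^\dagger\bm v_{x_{m',i}}$. On the support of $K$ these entries are $1$ or $-a$, so on that support
\begin{equation}
S_i^2=a+(1-a)S_i,\quad S:=\sum_iS_i=n-(1+a)d_H.
\label{eq:rel}
\end{equation}
For $\mathcal I\subseteq\{1,\dots,n\}$ let $S_{\mathcal I}=\prod_{i\in\mathcal I}S_i$, and define
\[
p_k=\Bigl[\tbinom nk a^k\Bigr]^{-1/2}\sum_{|\mathcal I|=k}S_{\mathcal I}\succeq0 .
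\]
With $b_k=\sqrt{ak(n-k+1)}$, relation \eqref{eq:rel} gives, on the support of $K$,
\begin{equation}
Sp_k=b_{k+1}p_{k+1}+(1-a)k\,p_k+b_kp_{k-1}.
\label{eq:rec}
\end{equation}

Let $j=\lfloor\gamma n\rfloor$. The coefficients in \eqref{eq:rec}, restricted to the indices $0,\dots,j$, form a symmetric tridiagonal matrix with non-negative entries. Let $\tau$ be its largest eigenvalue and $(c_k)$ a non-negative unit eigenvector for $\tau$. A test vector that is constant on the last $\lfloor\sqrt n\rfloor$ indices and zero elsewhere shows that
\begin{equation}
\tau\ge n\bigl(2\sqrt{a\gamma(1-\gamma)}+(1-a)\gamma\bigr)-o(n).
\label{eq:tau}
\end{equation}
Set $\phi=\sum_{k\le j}c_kp_k$ and $Q=K\phi^2$. Then $Q$ is doubly non-negative, and \eqref{eq:rec} gives
\[
Q(S-\tau)=c_jb_{j+1}K\phi\,p_{j+1}\succeq0 .
\]
The diagonal of $Q$ is positive, so this forces $\tau\le n$. By \eqref{eq:rel}, the hypotheses of the theorem other than \eqref{eq:large} hold with
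\[
d_{mm'}=\Delta\,d_H(m,m'),\qquad d_0=\Delta\,\frac{n-\tau}{1+a}.
\]

To check \eqref{eq:large}, note first that Cauchy--Schwarz gives
\[
\tr Q\le M\sum_{k\le j}\tbinom nk(q-1)^k\le Me^{nH_q(\gamma)}.
\]
Next, expand $\phi^2$ and reduce all squares by \eqref{eq:rel}. The result is a combination of the $S_{\mathcal I}$ with non-negative coefficients. Only the products $S_{\mathcal I}S_{\mathcal I}$ contribute to its constant term, which is thus $\sum_kc_k^2=1$. Hence $Q\succeq K$ and $\Sigma(Q)\ge M^2e^{-n\thp}$. For $R>\thp+H_q(\gamma)$, the ratio $\Sigma(Q)/\tr Q$ grows exponentially, so \eqref{eq:large} holds for large $n$.

Finally, \eqref{eq:tau} gives
\[
\frac{d_0}n\le\Delta\,\frac{(\sqrt{1-\gamma}-\sqrt{a\gamma})^2}{1+a}+o(1),
\]
and the theorem yields \eqref{eq:lp}. The last claim follows as $\gamma\to0$.
\end{IEEEproof}

\section{Connections with earlier results}

The coefficient 1 in Corollary \ref{cor:main} cannot be lowered. For a non-negative definite channel, $\rho\vartheta(\rho)$ equals Gallager's expurgated coefficient \cite{umbrella}. If $C_0=0$, it tends as $\rho\to\infty$ to the zero-rate value of the expurgated lower bound \cite{gallager}, while $\vartheta(\rho)\to0$. For these channels the corollary thus recovers the exact zero-rate exponent of \cite{sgb}, whether or not they are pairwise reversible.

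Theorem \ref{th:main} also has a direct meaning. Let the messages be equiprobable, and let the receiver list them by decreasing likelihood. The left side of \eqref{eq:main} is twice the expected number of messages listed before the transmitted one. At $\rho=1$, where $\thp(1)=\vartheta(1)$ is the cut-off rate, the theorem is Ar{\i}kan's converse for guessing \cite{arikan} up to a subexponential factor.

With $T=V$ and $W_z=W$, the expression in Theorem \ref{th:elias} is that of Dalai's Elias bound \cite{elias-dalai}, restricted to non-negative representations. There it bounds the minimum Bhattacharyya distance, and here it bounds $E(R,P)$. With $\mathcal Z=\mathcal Y$, $T=W$ and $W_z(\cdot|x)$ concentrated on $z$, we can take $\theta=0$ and obtain the sphere-packing bound.

The passage from distance to reliability was a gap in Blahut's version of the Elias bound \cite{blahut}. Bondaschi and Dalai \cite{bondaschi} repaired it using Ramsey's theorem and a lemma of Koml\'os \cite{komlos}. Somekh-Baruch \cite{somekh} gave a more general bound for channels with $C_0=0$. The use, in Theorem \ref{th:elias}, of an auxiliary sequence correlated with the output and of a splitting of the resulting lists follows her work.

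These arguments select nearly symmetric pairs from a large set of mutually confusable codewords. For the five-input typewriter channel such a set has a common output. At every rate below $\log(5/2)$ there are therefore codes in which these sets have bounded size \cite{elias-list}. Lemma \ref{lem}, which is the new ingredient here, works at those rates as well. The functions $g_1$ and $g_2$ used with it are classical extremal functions \cite{logan,bohman}.

The polynomial in Corollary \ref{cor:lp} is that of \cite{mrrw}, derived by the eigenvector method of \cite{barg}. Its product with Lov\'asz's kernel, with non-integer $q$, was introduced by Dalai and Polyanskiy to bound the minimum distance on odd cycles \cite{pentagon,typewriter}. It was extended to vertex- and edge-transitive graphs in \cite{cullina}. Our contribution is that each differing position costs only the Bhattacharyya distance in the error exponent.

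To see the gain, take the typewriter channel on $\mathbb Z_5$ with $W(x+1|x)=\varepsilon$ and $W(x|x)=1-\varepsilon$, where $0<\varepsilon\le1/2$. Here $\Delta=-\frac12\log(\varepsilon(1-\varepsilon))$. Lov\'asz's representation has scalar product $\kappa=(\sqrt5-1)/2$ on adjacent inputs. It is thus non-negative, of degree $\Delta/\log(1/\kappa)$, and $\thp=C_0=\log\sqrt5$. Planar vectors $\bm v_x$ at angles $4\pi x/5$ give $q=\sqrt5$. Hence
\begin{equation}
E(R)\le\Bigl(1-\frac1{\sqrt5}\Bigr)\log\frac1{\sqrt{\varepsilon(1-\varepsilon)}},\quad R>C_0.
\label{eq:pent}
\end{equation}

The distance bound of \cite{pentagon,typewriter}, multiplied by the Chernoff distance $\log(1/\varepsilon)$ between adjacent inputs, gives $(1-1/\sqrt5)\log(1/\varepsilon)$ as $R\downarrow C_0$. To our knowledge this is the best earlier bound for small $\varepsilon$, and \eqref{eq:pent} is asymptotically half of it as $\varepsilon\to0$.

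A better distance bound could not achieve this. For every $\delta<2/5$, there are codes of rate above $C_0$ whose confusable codewords differ in at least $\delta n$ positions \cite{pentagon}. So a minimum distance argument that charges $\log(1/\varepsilon)$, or $2\Delta$, per position cannot go below $\frac25\log(1/\varepsilon)$ as $R\downarrow C_0$. The bound \eqref{eq:pent} is below this limit for all $\varepsilon\le1/3$. Table \ref{tab} gives the values for $\varepsilon=0.01$.

\begin{table}[t]
\caption{Five-input typewriter channel, $\varepsilon=0.01$: bounds on $E(R)$ as $R\downarrow C_0$, in bits, rounded}
\label{tab}
\centering
\begin{tabular}{lr}
\hline
Umbrella bound \eqref{eq:old} & 11.13\\
Corollary \ref{cor:main} & 5.57\\
Distance bound of \cite{pentagon,typewriter} times Chernoff distance & 3.67\\
No bound of that kind can go below & 2.66\\
Corollary \ref{cor:lp} & 1.84\\
Lower bound of \cite[Th.~3]{typewriter} & 1.28\\
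\hline
\end{tabular}
\end{table}

Lemma \ref{lem} also accepts kernels that depend on the code. Suppose that $C_0=0$ and that $Q$ is doubly non-negative with $\Sigma(Q)=1$ and $\tr Q\le e^{-cn}$ for a fixed $c>0$. Suppose also that the mean of $d_H$ under $Q$ is at most $\delta n$. The matrix $[Q_{mm'}e^{-\Delta d_H(m,m')/\rho}]$ is doubly non-negative, so \eqref{eq:key} and Jensen's inequality give
\[
\tr Q+\max_{m\ne m'}\Lambda_{mm'}^{1/\rho}\ge e^{-\ell-n\delta\Delta/\rho}.
\]
Any fixed $\rho>\max\{1,\delta\Delta/c\}$ then yields $\Pm\ge e^{-n\delta\Delta-O(\sqrt n)}$.

This is the setting of the recent improvement of the linear programming bounds by Alrabiah and Guruswami \cite{ag}. They bound the mean Hamming distance between the sent codeword and the outcome of the pretty good measurement on an auxiliary classical-quantum channel. The joint law of the two messages is a Gram matrix of positive operators, hence doubly non-negative. Its trace is exponentially small at rates above the capacity of the auxiliary channel \cite{ogawa}. Distance bounds obtained in this way therefore also bound $E(R)$, with no coefficient 2, when $C_0=0$.

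One question remains open. It was conjectured in \cite{umbrella} that optimal representations are non-negative. This cannot hold for all channels and all $\rho$, since $\vartheta(\rho)\to\vartheta$ and Szegedy's function exceeds Lov\'asz's on some graphs \cite{szegedy}. Our passage from \eqref{eq:fourier} to \eqref{eq:key} uses the signs of the entries of $Q$. When $\thp(\rho)>\vartheta(\rho)$ we have \eqref{eq:new} and \eqref{eq:signed}, but we do not know whether $E(R)\le\rho\vartheta(\rho)$ holds for all $R>\vartheta(\rho)$.

\end{document}
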